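\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[boxed]{algorithm}
\usepackage{algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cg}{\operatorname{cong}}
\newcommand{\dev}{\operatorname{dev}}

\begin{document}

\title{Throughput-Optimal Load Balancing over\\Plain FIFO Switches by Pausing the Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks of first-in first-out (FIFO) queues can be unstable under time-varying traffic at any load, and the known remedies add queues, priorities or regulators to the switches. This paper shows that it suffices to pause traffic at the edge, without reordering it. The setting is a wired network with unbounded buffers, one work-conserving FIFO queue per port, and one FIFO ingress buffer per switch. A slow, logically centralized control plane pauses the ingress buffers and sets multipath splitting ratios. It measures nothing per commodity. On every topology, a randomized algorithm keeps the expected average backlog bounded for all bounded arrivals, stochastic or adversarial, that are routable with some slack. The proof rests on a multiscale entropy inequality for packet FIFO networks. The backlog bound is exponential in a polynomial of the network size and the inverse slack. Two converses are proved. With work-conserving FIFO ports, some networks force exponential backlog under every edge policy. Without ingress buffers, there is a network that no FIFO schedule stabilizes, even if links may idle and the future is known.
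\end{abstract}

\section{Introduction}

A datacenter switch forwards packets by destination, splits them over next hops with configurable weights \cite{WCMP}, and stores them in a few queues per port. Throughput-optimal algorithms ask for more. MaxWeight \cite{TE} keeps a queue for every commodity at every switch. Supittayapornpong and Neely \cite{SN} adapt it to a software-defined network whose control plane acts only once every $T$ slots. Their proof assumes per-commodity queues and independent and identically distributed (i.i.d.) arrivals. Their version for practical switches is a heuristic, and they call for switches with many more queues. This leaves a basic question: does throughput optimality need those queues, especially when traffic is not i.i.d.?

FIFO is well understood when every route carries a constant rate. Bramson \cite{Bramson} proves stability of the fluid model at all subcritical loads. Several stochastic designs use one queue per link, either with fixed routes \cite{JJS,BDW} or with per-commodity shadow counters \cite{Shadow}.

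The picture changes when the traffic mix varies over time. In the adversarial model \cite{Borodin}, FIFO can be unstable \cite{Andrews}, even at arbitrarily low load \cite{BGL}. Freedom to choose the routes does not repair it \cite[Theorem 9]{AFGZ}. Existing remedies change the switches. They use per-commodity queues \cite{AKOR}, priorities based on age, hop count or deadline \cite{Andrews,AFGZ,UMW}, or frames and regulators configured with declared flow rates \cite{Golestani,LeBoudec}. For unmodified FIFO switches, the general delay bound of \cite{CLB} requires utilization below $1/(L-1)$, where $L$ is the longest path length.

An example shows the difficulty. Let a link $g$ be fed by three parallel rows of three links. All links have equal capacity and are fully loaded, and each row link holds $q$ slots of work. Suppose the traffic of $g$, which used to enter next to $g$, starts to enter at the heads of the rows, one third in each. It displaces an equal amount of one-hop traffic, so no link load changes. Its first packets wait about $q$, $2q/3$ and $4q/9$ slots at the three links. Nothing reaches $g$ for $19q/9$ slots, so the work pending for $g$ grows to more than twice $q$. Repeating this step drives the backlog upward. However, each repetition needs a change of the traffic mix \emph{on the timescale of the current backlog}.

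This paper exploits the fact that a bounded sequence cannot vary much on every timescale. Arrivals are held at the edge and replayed in order, slightly faster than they came. The replay is paused periodically until the network empties, and the period is chosen at random. The results are as follows.
\begin{itemize}
\item With work-conserving FIFO ports and FIFO ingress buffers, one algorithm is throughput optimal on every topology, for every $T$, and for all bounded traffic that is routable with slack (Theorem \ref{thm:main}). It knows neither the traffic matrix nor the slack.
\item With other parameter values, the same algorithm works for any work-conserving discipline that is stable under smooth input in the sense of Definition \ref{def:smooth} (Theorem \ref{thm:general}).
\item Control inside the network cannot replace the ingress buffers if each port has one FIFO queue (Theorem \ref{thm:edge}).
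\item The backlog bound of Theorem \ref{thm:main} is exponential. Every edge policy for work-conserving FIFO ports has exponential backlog on some networks (Theorem \ref{thm:exp}).
\end{itemize}
These results settle what is possible with this hardware. They are not a design for deployment.

Several ingredients come from earlier work. The entropy function is that of Bramson \cite{Bramson}. His argument applies to fluids, whereas packet streams are never smooth at fine resolution. The main new step is Lemma \ref{lem:fifo}, which compares entropies at consecutive resolutions and telescopes over them. The random timescale comes from selective prediction \cite{Drucker,QV}; see also \cite{FKT}. Batching and exponential link weights appear in \cite{AFGZ}, and hop-by-hop exponential splitting appears in \cite{PEFT}. The converses build on the style of adversary used in \cite{Andrews,AZ}. Those papers treat networks with no control, while the converses here hold against every controller of the stated type.

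Section \ref{sec:model} gives the model, and Section \ref{sec:alg} presents and analyzes the algorithm. Section \ref{sec:real} discusses its requirements and other disciplines. Section \ref{sec:limits} proves the converses.

\section{System Model and Design}
\label{sec:model}

Time is slotted. The control plane acts at times $0,T,2T,\dotsc$, and the $T$ slots between two such times form an \emph{interval}. Write $[y]_+=\max[y,0]$.

\subsection{Topology and Routing}
The network is a directed graph. Link $e$ has an integer capacity of $c_e\ge1$ packets per slot. Each commodity $d$ has a destination node. At every other node $i$ that its packets can reach, it has a nonempty set $\mathcal H_i^d$ of permitted outgoing links. As in \cite{SN}, these sets are given and are loop-free for each commodity. The network as a whole may contain cycles.

A \emph{pair} $f=(i,d)$ consists of a commodity and a switch, other than its destination, at which it enters. Let $\mathcal P_f$ be the set of permitted paths of $f$, and let $f(P)$ be the pair of path $P$. Paths of different commodities are regarded as distinct. A \emph{routing} $\pi$ specifies a probability vector $(\pi_P)_{P\in\mathcal P_f}$ for every $f$.

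\subsection{Traffic}
In slot $t$, a number $a_f(t)$ of packets of pair $f$ arrive. They join the \emph{ingress buffer} of their switch, which is a single FIFO queue shared by all commodities. Arrivals may be deterministic or random, but they are independent of the random choices of the algorithm.

Let the integer $\Gamma$ bound the total capacity $\sum_ec_e$, the number of commodities, and the number of arrivals in any slot. Then there are at most $\Gamma^2$ pairs and at most $\Gamma2^\Gamma$ paths. Each pair has at most $2^\Gamma$ paths, and each path has at most $\Gamma$ links.

\subsection{Decision Variables}
For each interval, the control plane chooses how many packets each ingress buffer releases from its head. It also chooses splitting probabilities on each set $\mathcal H_i^d$. Every packet draws its next link independently with those probabilities.

The control plane observes the number of arrivals at each ingress buffer, the number of packets sent on each link, and whether all port queues are empty.

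\subsection{Queues}
Link $e$ has one FIFO \emph{port queue}, with backlog $Q_e(t)$ at the start of slot $t$. It is work conserving, so it sends $\min[Q_e(t),c_e]$ packets in that slot. Packets released or received in a slot join their next queue at the end of the slot. Ties are broken by any fixed rule that preserves the order of packets coming from the same buffer. All buffers are unbounded and initially empty.

Let $Q(t)=\sum_eQ_e(t)$. Let $B(t)$ be the total backlog, which consists of $Q(t)$ and the contents of the ingress buffers.

\subsection{Stability and Assumption}
\begin{definition}
The network is strongly stable if $\limsup_{t\to\infty}\frac1t\sum_{s<t}\E[B(s)]<\infty$.
\end{definition}

For a window $I$ of consecutive slots, let $a_f(I)=\sum_{t\in I}a_f(t)$ and define
\[
\cg(I)=\min_\pi\max_e\frac1{c_e}\sum_{P\ni e}\pi_P\,a_{f(P)}(I).
\]
If any policy, with any hardware, keeps the backlog below a constant $B$, then $\cg(I)\le|I|+B$ for every $I$. The following assumption adds slack to this necessary condition.

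\begin{assumption}
\label{ass}
There are $\epsilon\in(0,1/2]$ and $\sigma\ge0$ such that every window $I$ satisfies
\[
\E\Big[\,[\cg(I)-(1-\epsilon)|I|]_+\;\Big|\;\text{arrivals before }I\Big]\le\sigma .
\]
\end{assumption}

The minimizing routing may differ from window to window. For deterministic arrivals, the assumption reads $\cg(I)\le(1-\epsilon)|I|+\sigma$, which covers the adversarial model of \cite{AFGZ}.

It also covers i.i.d. arrivals whose mean can be routed at utilization $1-2\epsilon$. To see this, fix that routing and apply $[y-a]_+\le y^2/(4a)$, with $a=\epsilon|I|$, to the centered normalized load of each link. Summing over links gives $\sigma=\Gamma^3/(4\epsilon)$.

\section{Throughput-Optimal Algorithm}
\label{sec:alg}

\subsection{The Algorithm}
For an integer \emph{accuracy} $z\ge2$, define
\begin{equation}
\label{eq:par}
M=2^z,\quad K=z^5,\quad R=M^K,\quad n=J=z^{14},\quad \ell_j=zRT(nR)^j,\quad W_z=\ell_J .
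\end{equation}
No attempt is made to optimize these values.

Splitting is determined by link weights $w_e\ge0$. Let $\Psi_i^d=1$ at the destination of $d$. At other nodes, let
\begin{equation}
\label{eq:split}
\Psi_i^d=\sum_{e=(i,k)\in\mathcal H_i^d}\exp(-w_e)\Psi_k^d,
\qquad\text{and choose $e=(i,k)$ with probability }\frac{\exp(-w_e)\Psi_k^d}{\Psi_i^d}.
\end{equation}
Multiplying along a path shows that a packet takes path $P$ with probability $\pi_P\propto\exp(-\sum_{e\in P}w_e)$.

Algorithm \ref{alg:main} processes the arrival slots in order. A slot is \emph{processed} once it has been included in a completed call of Algorithm \ref{alg:batch}.

\begin{algorithm}
\begin{algorithmic}
\LOOP
\STATE $Z\leftarrow$ current time $-$ first unprocessed slot
\IF{$Z<2^5W_2$}
\STATE wait for one interval
\ELSE
\STATE $z\leftarrow$ largest integer with $z^5W_z\le Z$
\STATE run Algorithm \ref{alg:batch} with accuracy $z$ on the first $W_z$ unprocessed slots
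\ENDIF
\ENDLOOP
\end{algorithmic}
\caption{Edge control}
\label{alg:main}
\end{algorithm}

\begin{algorithm}
\begin{algorithmic}
\STATE draw $j$ uniformly from $\{0,\dotsc,J-1\}$ and set $\ell\leftarrow\ell_j$
\STATE cut the batch into \emph{epochs} of $n$ \emph{segments}, each segment having $R$ \emph{blocks} of $\ell$ slots
\FOR{each epoch}
\STATE $w_e\leftarrow0$ for all $e$
\FOR{each segment of the epoch}
\STATE install the splitting probabilities \eqref{eq:split}
\FOR{each block of the segment}
\STATE during the next $(1-1/z)\ell$ slots, release the packets that arrived in this block
\ENDFOR
\STATE pause all ingress buffers until an interval ends with all port queues empty
\STATE $y_e\leftarrow$ number of packets of this segment sent on $e$, for all $e$
\STATE choose $e$ maximizing $y_e/c_e$ and set $w_e\leftarrow w_e+1/(c_e\sqrt n)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\caption{Replay of one batch}
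\label{alg:batch}
\end{algorithm}

No pause is taken if the port queues are already empty. All waiting times are multiples of $T$, and packets leave each ingress buffer in their order of arrival.

\subsection{Intuitions}
The faster replay saves a fraction $1/z$ of the time, so the pauses must cost less than that. A pause is short if the port queues are small when it begins. Lemma \ref{lem:fifo} shows that they are small whenever the blocks of the segment carry nearly equal, feasible path loads. The order of packets within a block does not matter.

The random choice of $j$ makes the blocks of an epoch nearly equal on average (Lemma \ref{lem:scale}). Demand is then almost constant throughout an epoch, and penalizing the busiest link finds a nearly optimal routing for it (Lemma \ref{lem:route}). Finally, a larger lag $Z$ selects a higher accuracy, so the slack need not be known.

\subsection{Backlog of a FIFO Network}
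The following lemma is deterministic and holds for any assignment of paths to packets.

\begin{lemma}
\label{lem:fifo}
Let $z\ge64\Gamma$, and let $M,K,R$ be given by \eqref{eq:par}. Let the port queues be empty at time $0$, and let $[0,\tau)$ consist of $R$ blocks of $\ell'$ slots. Suppose $x_{P,b}$ packets with path $P$ are released in block $b$, where $\sum_Px_{P,b}\le2\Gamma\ell'$. If rates $\lambda_P\ge0$ satisfy $\sum_{P\ni e}\lambda_P\le(1-2/z)c_e$ for all $e$, then
\begin{equation}
\label{eq:fifo}
Q(\tau)\le z^2V+\frac{\tau}{z^2},\qquad\text{where }V=\sum_{P,b}|x_{P,b}-\lambda_P\ell'| .
\end{equation}
\end{lemma}

\begin{proof}
Let $N_e$ be the number of paths through $e$. Then $\sum_eN_e\le\Gamma^22^\Gamma\le2^{z/16}$. Put $\mu_P=\lambda_P+2^{-z}$. It follows that
\[
\mu_e:=\sum_{P\ni e}\mu_P\le(1-1/z)c_e,\qquad 0\le\ln(z/\mu_P)\le z .
\]
For $x\ge0$ and $m>0$, define $h(x,m)=x\ln(x/m)-x+m$. This function is nonnegative, convex and positively homogeneous, and hence subadditive.

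For $0\le i\le K$, cut $[0,\tau)$ into \emph{level-$i$ blocks} of length $\Delta_i=M^i\ell'$. At most $3\Gamma\Delta_i\le z\Delta_i$ packets join a queue during such a block. For a stream $y$ of packets with path $P$, define
\[
F_i(y)=\sum_{\text{level-$i$ blocks }I}h\big(y(I),\mu_P\Delta_i\big).
\]
Subadditivity gives $F_i(y)\le F_{i-1}(y)$.

Let $a_{P,e}$ and $d_{P,e}$ be the streams of path-$P$ packets that join and leave queue $e$. The main claim is that, for every $e$ and $1\le i\le K$,
\begin{equation}
\label{eq:link}
\frac{Q_e(\tau)}z+\sum_{P\ni e}F_i(d_{P,e})\le\sum_{P\ni e}F_{i-1}(a_{P,e})+\frac{14z^2N_e\tau}{M}.
\end{equation}
This is trivial if $N_e=0$. Otherwise, fix $e$ and $i$, and write $c=c_e$ and $\Delta=\Delta_{i-1}$.

\emph{Step 1: an auxiliary queue.} Number the level-$(i-1)$ blocks by $b=0,1,\dotsc$. Let $\mathbf a_b$ be the vector of arrivals to $e$ in block $b$, indexed by paths, and let $a_b$ be its total. Consider a fluid queue with $q_0=0$ and
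\[
y_b=\min[q_b+a_b,\,c\Delta],\qquad q_{b+1}=q_b+a_b-y_b .
\]
It serves the blocks in order and treats each $\mathbf a_b$ as a uniform mixture. Its output vector is therefore $\mathbf y_b=\sum_{b'}\alpha_{b'b}\mathbf a_{b'}$, where $\alpha_{b'b}\ge0$ and $\sum_b\alpha_{b'b}\le1$. Let $y_P$ be its path-$P$ output stream, and let $q_{\rm end}$ be its final backlog.

A nonnegative vector $\mathbf x$ with total $x$ satisfies
\[
\sum_{P\ni e}h(x_P,\mu_P\Delta)=h(x,\mu_e\Delta)+\chi(\mathbf x),\qquad
\chi(\mathbf x)=\sum_{P\ni e}x_P\ln\frac{x_P/x}{\mu_P/\mu_e}.
\]
The function $\chi$, with $\chi(\mathbf 0)=0$, is nonnegative, convex and positively homogeneous. Hence $\sum_b\chi(\mathbf y_b)\le\sum_b\chi(\mathbf a_b)$.

For the totals, convexity gives, when $y_b>0$,
\[
h(a_b,\mu_e\Delta)-h(y_b,\mu_e\Delta)\ge(q_{b+1}-q_b)\ln\frac{y_b}{\mu_e\Delta}\ge(q_{b+1}-q_b)\ln\frac c{\mu_e}.
\]
The second inequality is an equality if $y_b=c\Delta$. If $y_b<c\Delta$, it holds because $q_{b+1}=0$. When $y_b=0$, the two outer expressions both vanish. Sum over $b$, and use $\ln(c/\mu_e)\ge1/z$ and $F_i\le F_{i-1}$ to obtain
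\begin{equation}
\label{eq:aux}
\frac{q_{\rm end}}z+\sum_{P\ni e}F_i(y_P)\le\sum_{P\ni e}F_{i-1}(a_{P,e}).
\end{equation}

\emph{Step 2: the two queues are close.} Let $A(t)$, $D(t)$ and $Y(t)$ be the cumulative arrivals, true departures and auxiliary departures before slot $t$. At a time $t=b\Delta>0$, the two queue recursions give
\[
D(t)=\min_{0\le s<t}\big[A(s)+c(t-1-s)\big],\qquad
Y(t)=\min_{0\le b'\le b}\big[A(b'\Delta)+c(t-b'\Delta)\big].
\]
Taking $s=\min[b'\Delta,t-1]$ shows that $D(t)\le Y(t)$. Taking $b'=\lceil s/\Delta\rceil$ shows that $Y(t)\le D(t)+z\Delta+c\le D(t)+2z\Delta$. In particular,
\begin{equation}
\label{eq:qend}
Q_e(\tau)\le q_{\rm end}+2z\Delta\le q_{\rm end}+2z\tau/M .
\end{equation}

Let $\phi_P(x)$ be the amount of path-$P$ traffic among the first $x$ arrivals in their true order, with linear interpolation. Define $\psi_P(x)$ likewise for the mixed fluid. Both functions are nondecreasing and $1$-Lipschitz. They agree at the points $A(b'\Delta)$, and consecutive such points are at most $z\Delta$ apart. Thus $|\phi_P-\psi_P|\le z\Delta$.

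By the FIFO property, the cumulative path-$P$ outputs of the two queues are $\phi_P(D(t))$ and $\psi_P(Y(t))$. They differ by at most $3z\Delta$. On every level-$i$ block, the average rates of $d_{P,e}$ and $y_P$ therefore differ by at most $\zeta=6z/M$. Both rates lie in $[0,z]$.

For $0<v\le z$, it holds that $|\partial_vh(v,\mu_P)|\le\ln(z/v)+\ln(z/\mu_P)$. A change of at most $\zeta$ in the rate thus changes $h(\cdot,\mu_P)$ by at most
\[
\int_0^\zeta\ln(z/v)\,dv+\zeta z=\zeta\big(1+\ln(M/6)+z\big)\le2z\zeta .
\]
By homogeneity, $F_i(d_{P,e})\le F_i(y_P)+12z^2\tau/M$. Together with \eqref{eq:aux} and \eqref{eq:qend}, this proves \eqref{eq:link}.

\emph{Step 3: telescoping over resolutions.} Put $G_i=\sum_e\sum_{P\ni e}F_i(d_{P,e})$. Each stream $a_{P,e}$ is either the departure stream of the preceding link of $P$ or the released stream $x_P$. Summing \eqref{eq:link} over all links therefore gives
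\[
\frac{Q(\tau)}z\le G_{i-1}-G_i+\sum_PF_0(x_P)+14z^22^{-15z/16}\tau .
\]
Average over $i=1,\dotsc,K$. Since $G_K\ge0$, the first two terms contribute at most $G_0/K$.

For $0\le x\le z\ell'$, there are two elementary bounds:
\[
h(x,\mu_P\ell')\le zx+\mu_P\ell',\qquad h(x,\mu_P\ell')\le z|x-\mu_P\ell'|.
\]
The first gives $G_0\le(z+1)\Gamma\tau\le z^2\tau/32$. The second gives $\sum_PF_0(x_P)\le zV+z2^{-15z/16}\tau$. Hence
\[
\frac{Q(\tau)}z\le zV+\tau\Big(\frac1{32z^3}+15z^22^{-15z/16}\Big)\le zV+\frac\tau{z^3},
\]
where the last step uses $z\ge64$.
\end{proof}

\subsection{Correctness of Algorithm \ref{alg:batch}}
This subsection shows that a batch of $W=W_z$ slots is delivered in less than $W$ slots on average, once $z$ is large. Let $x_{f,b}$ be the number of pair-$f$ arrivals in block $b$. Let $\bar x_f$ be the average of $x_{f,b}$ over the epoch that contains $b$.

\begin{lemma}
\label{lem:scale}
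For any fixed arrivals in the batch, averaging over $j$ gives
\[
\E\sum_b\sum_f|x_{f,b}-\bar x_f|\le W\Gamma^2/\sqrt J .
\]
\end{lemma}

\begin{proof}
Choose a slot of the batch uniformly at random. Let $X_j$ be the vector of average arrival rates over the aligned window of length $\ell_j$ that contains it. These windows are nested, so the differences $X_j-X_{j+1}$ are orthogonal. Therefore
\[
\sum_{j<J}\E\|X_j-X_{j+1}\|_2^2\le\E\|X_0\|_2^2\le\Gamma^2 .
\]
For a given $j$, the sum in the lemma equals $W\,\E\|X_j-X_{j+1}\|_1$. There are at most $\Gamma^2$ pairs, so the Cauchy--Schwarz inequality completes the proof.
\end{proof}

Now fix an epoch $I$, and let $S=R\ell$ be the length of its segments. Let $\pi^r$ be the routing used in segment $r$. It stays fixed until all packets of that segment are delivered, so each packet may be regarded as drawing its whole path on release. Let $x_{P,b}$ count the packets of block $b$ that draw $P$. Define
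\[
\dev_r=\sum_{b\in r}\sum_P\big|x_{P,b}-\pi^r_P\bar x_{f(P)}\big|,\qquad
u_e^r=\frac R{c_e}\sum_{P\ni e}\pi^r_P\bar x_{f(P)},\qquad
o_r=\big[\max_eu_e^r-(1-\epsilon)S\big]_+ .
\]

\begin{lemma}
\label{lem:route}
On every sample path,
\[
\sum_{r=1}^no_r\le[\cg(I)-(1-\epsilon)|I|]_++\frac{\Gamma^2|I|}{\sqrt n}+2\sum_{r=1}^n\dev_r .
\]
\end{lemma}

\begin{proof}
Let $e_r$ be the link penalized after segment $r$. Give path $P$ the loss $g_r(P)=1/c_{e_r}$ if it contains $e_r$, and loss $0$ otherwise. For each pair, $\pi^r$ is the exponential weights rule for these losses, with step size $\beta=n^{-1/2}$.

For $N$ alternatives and any sequence of $n$ loss vectors with entries in $[0,1]$, this rule has regret at most $(\ln N)/\beta+\beta n/8$ \cite[Theorem 2.2]{CBL}. Here the regret is at most $\Gamma\sqrt n$.

Compare with a routing that attains $\cg(I)$. Multiply the regret bound of pair $f$ by $R\bar x_f$ and sum over $f$. Since $\sum_fR\bar x_f\le\Gamma S$, the result is
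\[
\sum_ru_{e_r}^r\le\cg(I)+\Gamma^2S\sqrt n .
\]
The counters of segment $r$ satisfy $|y_e/c_e-u_e^r|\le\dev_r$. Hence $\max_eu_e^r\le u_{e_r}^r+2\dev_r$.

Finally, $\max_eu_e^r\ge\cg(I)/n$ by the definition of $\cg$. Thus
\[
o_r\le\Big(\max_eu_e^r-\frac{\cg(I)}n\Big)+\Big[\frac{\cg(I)}n-(1-\epsilon)S\Big]_+ .
\]
Summing over $r$ and using $|I|=nS$ proves the lemma.
\end{proof}

Define
\begin{equation}
\label{eq:z0}
z_0=\big\lceil\max[\,64\Gamma,\ 3/\epsilon,\ \log_2(1+\sigma)\,]\big\rceil .
\end{equation}

\begin{lemma}
\label{lem:batch}
Let $Y$ be the duration of a call of Algorithm \ref{alg:batch}. Then $Y\le3\Gamma^2W$. If Assumption \ref{ass} holds and $z\ge z_0$, then
\[
\E[Y]\le\Big(1-\frac1{2z}\Big)W,
\]
conditionally on the arrivals before the batch and on all earlier random choices.
\end{lemma}

\begin{proof}
Let $Q_r$ be the total port backlog when the pause of segment $r$ begins. During the pause, some packet crosses a link in every slot until the ports are empty. The pause therefore lasts at most $\Gamma Q_r+T$ slots. With sums running over all segments of the batch,
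\begin{equation}
\label{eq:Y}
Y\le(1-1/z)W+\Gamma\sum_rQ_r+TW/S .
\end{equation}
The first claim follows from $\sum_rQ_r\le\Gamma W$.

For the second claim, apply Lemma \ref{lem:fifo} to segment $r$ with $\ell'=(1-1/z)\ell$ and
\[
\lambda_P=\varphi\,\frac{\pi_P^r\bar x_{f(P)}}{\ell'},\qquad
\varphi=\frac{(1-\epsilon)S}{(1-\epsilon)S+o_r}.
\]
The load of link $e$ is at most $c_e(1-\epsilon)/(1-1/z)\le(1-2/z)c_e$, because $\epsilon\ge3/z$. The deviation in \eqref{eq:fifo} satisfies
\[
V_r\le\dev_r+(1-\varphi)\Gamma S\le\dev_r+2\Gamma o_r .
\]

Given the arrivals and the earlier segments, $x_{P,b}$ is binomial with mean $\pi_P^rx_{f(P),b}$. Its expected distance from this mean is at most the square root of the mean. By Cauchy--Schwarz, these distances add up to at most $(\Gamma^22^\Gamma\ell)^{1/2}$ per block. Lemma \ref{lem:scale} then gives
\[
\E\sum_r\dev_r\le W\Big(\frac{\Gamma^2}{\sqrt J}+\sqrt{\frac{\Gamma^22^\Gamma}{\ell_0}}\Big).
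\]

The position and length of the batch are determined by earlier arrivals and earlier random choices. The index $j$ is independent of the arrivals. Assumption \ref{ass} therefore applies to every epoch, and there are at most $W/(nR\ell_0)$ epochs. Lemma \ref{lem:route} yields
\begin{equation}
\label{eq:V}
\frac1W\E\sum_rV_r\le(1+4\Gamma)\Big(\frac{\Gamma^2}{\sqrt J}+\sqrt{\frac{\Gamma^22^\Gamma}{\ell_0}}\Big)+\frac{2\Gamma^3}{\sqrt n}+\frac{2\Gamma\sigma}{nR\ell_0}\le\frac4{z^4}.
\end{equation}
The last inequality uses \eqref{eq:par}, $\Gamma\le z/64$ and $\sigma\le2^z\le\ell_0$.

By \eqref{eq:fifo}, $\E\sum_rQ_r\le5W/z^2$. Also $T/S\le1/(4z)$. The last two terms of \eqref{eq:Y} thus have expected sum at most $5W/(64z)+W/(4z)\le W/(2z)$.
\end{proof}

\subsection{Stability Analysis}
\begin{theorem}
\label{thm:main}
Consider any network of Section \ref{sec:model} and any interval length $T$. Under Assumption \ref{ass}, Algorithm \ref{alg:main} makes the network strongly stable, and
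\[
\limsup_{t\to\infty}\frac1t\sum_{s<t}\E[B(s)]\le T\exp(Cz_0^{20}),
\]
where $z_0$ is given by \eqref{eq:z0} and $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Measure time in intervals and backlog in units of $T$ packets. Call each pass through the loop of Algorithm \ref{alg:main} a \emph{step}. A step of duration $Y$ changes the lag from $Z$ to $Z'=Z+Y-W$. For a waiting step, $W=0$ and $Y=1$.

All packets of processed slots have been delivered. The backlog during a step is thus at most $\Gamma(Z+Y)$. Define the cost of the step as $H=\Gamma(Z+Y)Y$. The lag $Z$ depends only on processed arrivals and earlier random choices, and the expectations below are conditioned on these.

Suppose first that the step has accuracy $z\ge z_0$. Then $Z\ge z^5W$, and both $Y$ and $|Y-W|$ are at most $3\Gamma^2W\le z^2W/1000\le Z$. Lemma \ref{lem:batch} gives
\[
\E[Z'^3-Z^3]\le-\frac{3Z^2W}{2z}+4Z\Big(\frac{z^2W}{1000}\Big)^2\le-\frac{Z^2W}z .
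\]
Moreover, $H\le6\Gamma^3ZW\le Z^2W/z$. Hence $\E[Z'^3-Z^3+H]\le0$.

In any other step, both $Z$ and $Y$ are at most $Z_0=z_0^5W_{z_0}$, so $Z'^3+H\le9Z_0^3$.

Every step therefore satisfies $\E[Z'^3-Z^3+H]\le9Z_0^3$. The initial lag is zero, so the first $t$ steps have expected total cost at most $9Z_0^3t$. These steps cover the first $t$ intervals. The average backlog is thus at most $9Z_0^3T$ packets. Finally, \eqref{eq:par} gives $\ln Z_0=O(z_0^{20})$.
\end{proof}

\section{System Realization}
\label{sec:real}

\subsection{Requirements}
The data plane needs one FIFO queue per port and weighted splitting by commodity. Packets carry no timestamps, routes or queue information. An ingress buffer can be the FIFO queue of a pausable access link. The control plane needs counters that do not distinguish commodities, and it computes \eqref{eq:split} from one weight per link. If every pair has a single path, the weights and port counters are unnecessary. The only feedback from inside the network is then one bit per interval, which says whether the ports are empty.

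The algorithm does require global coordination and very large buffers. Random splitting may reorder the packets of a connection. The analysis also takes the arrivals as exogenous, so it does not model TCP.

\subsection{Other Queueing Disciplines}
FIFO service enters the analysis only through Lemma \ref{lem:fifo}. Consider instead any deterministic work-conserving discipline at the ports, which depends only on what has been released since the ports were last all empty.

\begin{definition}
\label{def:smooth}
Such a discipline is \emph{stable under smooth input} on a network if the following holds. For every $\xi>0$ and every $\lambda\ge0$ with $\sum_{P\ni e}\lambda_P<c_e$ for all $e$, there is a $\delta>0$ with this property. If the ports start empty, $\tau\ge1/\delta$, and the number of packets released on each path $P$ before each time $t\le\tau$ is within $\delta\tau$ of $\lambda_Pt$, then $Q(\tau)\le\xi\tau$.
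\end{definition}

This says that, under constant subcritical rates, fluid limits that start empty stay empty.

\begin{theorem}
\label{thm:general}
Suppose the discipline is stable under smooth input. Then the values $R,n,J,\ell_0$ can be chosen for each $z$, independently of the traffic, so that Algorithm \ref{alg:main} with $\ell_j=\ell_0(nR)^j$ gives strong stability whenever Assumption \ref{ass} holds.
\end{theorem}

\begin{proof}
Fix $z\ge64\Gamma$ and take $\xi=z^{-2}$. The vectors $\lambda$ allowed in Lemma \ref{lem:fifo} form a compact set. Cover it by finitely many sup-norm balls, where the ball around $\lambda$ has radius $\delta(\lambda)/2$. The smallest radius $\delta_z$ then works in Definition \ref{def:smooth} for every vector in the set.

Choose $R\ge4\Gamma/\delta_z$. In the setting of Lemma \ref{lem:fifo}, cumulative releases differ from $\lambda_Pt$ by at most $V+2\Gamma\tau/R$. If $V\le\delta_z\tau/2$, it follows that $Q(\tau)\le\tau/z^2$. Otherwise, $Q(\tau)\le2\Gamma\tau\le4\Gamma V/\delta_z$. Thus \eqref{eq:fifo} holds with $4\Gamma/\delta_z$ as the coefficient of $V$.

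Take $\ell_0\ge\max[2^z,4zT]$ to be a multiple of $zT$. Choose $n$, $J$ and $\ell_0$ so large that the middle expression of \eqref{eq:V} is at most $\delta_z/(\Gamma z^2)$ whenever $\sigma\le2^z$, and so that $W_z$ increases with $z$. Keep \eqref{eq:par} for $z<64\Gamma$. Lemma \ref{lem:batch} then holds as stated, and the drift argument of Theorem \ref{thm:main} is unchanged.
\end{proof}

\section{Limits of FIFO Networks}
\label{sec:limits}

Both converses use the example from the introduction. In both, each commodity has a single permitted path.

\subsection{Frames and Pumps}
A \emph{fan} consists of three internally disjoint paths of three links, called \emph{rows}, between two nodes. It has an entry link $g$ into its first node and an exit link $g'$ out of its last node. All these links have capacity $3$ and are called \emph{narrow}.

Traffic comes in numbered \emph{frames}, and each frame uses every narrow link exactly three times. Frame $i\ge0$ arrives in slot $i+\lfloor i/10^6\rfloor$. A \emph{plain} frame has three \emph{local} packets for each narrow link, and these use no other narrow link. A \emph{pump} replaces some local packets by \emph{pumped} packets in one of two ways.
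\begin{itemize}
\item A \emph{spread} along a path $P$ puts three packets per frame on $P$. They replace all local packets of the links of $P$. Its \emph{source} is the first link of $P$.
\item A \emph{gain} on a fan puts one packet per frame on each row, continuing over $g'$. They replace one local packet of each row link and all local packets of $g'$. Its sources are the nine row links.
\end{itemize}
An \emph{operation of size $q$} consists of $21q$ frames that are plain on the links concerned, followed by $3q$ frames of one pump. The \emph{program} of a fan consists of four operations: a spread along $g$ and each row in turn, and then the gain.

A packet \emph{enters} in the first slot in which it can be sent on its first narrow link. After a shift of the clock, the following conditions will hold for all $t$ in a range of slots, with an integer $\theta\ge1$.
\begin{itemize}
\item[(T1)] No packet of a frame numbered $t$ or higher enters before slot $t$.
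\item[(T2)] Every packet of a frame numbered at most $t-\theta$ enters by slot $t$.
\end{itemize}
Define the \emph{deficit} $\Phi_e(t)$ as the number of packets of frames below $t$ that use $e$ and have not crossed it before slot $t$. By (T1),
\begin{equation}
\label{eq:def}
\Phi_e(t+1)=\Phi_e(t)+3-(\text{packets sent on $e$ in slot $t$})\ge\Phi_e(t).
\end{equation}
A pump starting at frame $t$ is \emph{clean} if all earlier pumped packets that use one of its sources are delivered before slot $t$.

\begin{lemma}
\label{lem:pump}
Let the narrow links serve in FIFO order, possibly with idling. Let (T1) and (T2) hold throughout an operation of size $q$ whose pump is clean. Let $p$ be an integer with $2\theta\le p\le q$, and suppose every source has deficit at least $3p$ when the pump starts. At the end of the operation:

i) after a spread, each later link of the path has deficit at least $3(p-\theta)$;

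ii) after a gain, $g'$ has deficit at least $19p/3-9\theta$.
\end{lemma}

\begin{proof}
Let the pump start at frame $t$. By cleanliness, the deficit of a source at time $t$ consists of local packets. All but at most $3\theta$ of them entered before slot $t$, so they are ahead of the new pumped packets. Hence no such packet crosses the first link of its path before slot $t+\tau_1$, where $\tau_1=p-\theta$. For a spread, each later link then has deficit at least $3\tau_1$ at time $t+\tau_1$. Part (i) follows from \eqref{eq:def}.

For a gain, suppose that no new pumped packet crosses the $k$th link of a row before slot $t+\tau_k$. At the next link, these packets stand behind all local packets of frames up to $t+\tau_k-\theta$. At least $3p+2(\tau_k-\theta)$ of those are unsent at time $t$. One may therefore take
\[
\tau_{k+1}=p+\lfloor2(\tau_k-\theta)/3\rfloor .
\]
This gives $19p/9-3\theta\le\tau_3\le3q$. None of the $3\tau_3$ pumped packets of frames $t,\dotsc,t+\tau_3-1$ crosses $g'$ before slot $t+\tau_3$. Part (ii) follows from \eqref{eq:def}.
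\end{proof}

Combining the two parts shows that, for $3\theta\le p\le q$, a program with clean pumps achieves
\begin{equation}
\label{eq:gain}
\Phi_g\ge3p\text{ at its start}\quad\Longrightarrow\quad\Phi_{g'}\ge19p/3-16\theta\text{ at its end}.
\end{equation}

\subsection{Ingress Buffers Are Necessary}
\begin{theorem}
\label{thm:edge}
Suppose there are no ingress buffers, so packets join their first port queue on arrival. There are a network with $20$ links and a deterministic arrival sequence satisfying Assumption \ref{ass} for which every FIFO schedule has $\limsup_{t\to\infty}B(t)/t>0$ and is not strongly stable. This holds even if links may idle and the schedule knows all future arrivals.
\end{theorem}

\begin{proof}
Join two fans in a ring, so that the exit link of each is the entry link of the other. Let $q_0=2000$ and $q_{k+1}=\lfloor3q_k/2\rfloor$. In slot $0$, inject $q_0$ extra plain frames, numbered $-q_0,\dotsc,-1$.

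The remaining frames form phases $k=0,1,\dotsc$. Phase $k$ has $26$ operations of size $q=q_k$. The first $18$ are spreads, one from each row link along the rest of its row and the exit link. They are followed by the programs of the two fans. Assumption \ref{ass} holds with $\epsilon=1/(10^6+1)$ and $\sigma=2001$.

In each phase, shift the clock so that its first frame enters in the slot with the same number. The phase has $624q$ frames, so (T1) and (T2) hold with $\theta=\lfloor q/100\rfloor$. The claim is that some link has deficit at least $3q_k$ at the start of phase $k$. This is true for $k=0$. Assume it for phase $k$.

Suppose that all deficits stay below $6q$ throughout the phase. By (T1), every queue then holds fewer than $6q+3$ packets. By \eqref{eq:def}, every link sends more than $9q$ packets in any $5q$ slots. Each packet therefore spends at most $5q$ slots at a link. Paths have at most four links and $20q+\theta\le21q$, so every pump is clean.

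By Lemma \ref{lem:pump}(i), one of the two entry links has deficit at least $3(q-\theta)$ after the first $18$ operations. By \eqref{eq:gain}, the program of its fan produces a deficit of at least $19(q-\theta)/3-16\theta\ge6q$. This contradicts the supposition.

Hence some deficit reaches $6q$, and by \eqref{eq:def} it stays that large until the phase ends. The next shift of the clock is at most $\theta$ slots, which lowers the deficit by at most $3\theta$. Since $6q-3\theta\ge3q_{k+1}$, the claim follows.

Phase $k$ starts at time $O(q_k)$ with at least $3q_k$ packets in the network. The backlog falls by at most $60$ per slot, so its time average is unbounded as well.
\end{proof}

\subsection{Exponential Backlog Is Necessary}
\begin{theorem}
\label{thm:exp}
There are constants $\epsilon,c>0$ with the following property. For every $\nu\ge1$, there are an acyclic network of Section \ref{sec:model} with $\Gamma=O(\nu)$ and a deterministic arrival sequence satisfying Assumption \ref{ass} with this $\epsilon$ and $\sigma=1$, such that every release policy has
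\[
\liminf_{t\to\infty}\frac1t\sum_{s<t}B(s)\ge c\,\frac{2^\nu}\nu .
\]
This holds even if $T=1$ and the policy knows all future arrivals.
\end{theorem}

\begin{proof}
\emph{Network.} Form a chain of $\nu$ fans, where fan $j$ has entry link $g_{j-1}$ and exit link $g_j$. Let $q_j=2000\cdot2^j$. All traffic arrives at one switch, which has a single \emph{access link} to a hub. The capacity $c_0$ of this link is three times the number of narrow links. Every frame is padded to exactly $c_0$ packets with packets destined for the hub.

The hub has a link of capacity $18$ to the tail of each narrow link. It also has a \emph{detour} of $q_0+1$ links of capacity $6$ to the tail of $g_0$. In one slot, the access link carries packets of at most two frames, so these links never delay a packet beyond its transmission slot.

\emph{Traffic.} For $j\ge1$, a \emph{run of stage $j$} is the program of fan $j$ with size $q_j$, which takes $96q_j$ frames. A run of stage $0$ is one operation of size $q_0$ whose pump sends the three packets of $g_0$ over the detour. These packets count as pumped, and are regarded as entering after the first detour link.

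Runs of stage $j$ start at the frames numbered by odd multiples of $200q_j$. Runs of adjacent stages never overlap, and nonadjacent stages use disjoint narrow links. Assumption \ref{ass} holds with $\epsilon=1/(10^6+1)$ and $\sigma=1$.

\emph{Step 1: a pumped packet of stage $j$ is delivered within $16q_j$ slots of entering.} Argue by induction on time, with the hypothesis that at most one operation of each stage has had pumped packets present at once.

Let $e$ be $g_j$ or a link of fan $j$. Count the packets that have entered and have yet to cross $e$. In the last slot in which $e$ sent fewer than three packets, at most two of them were in its queue. The others were pumped packets of stage $j$, of which there were at most $9q_j$. In any $s$ slots, packets of at most $s+1$ frames enter. The count is therefore at most $9q_j+8\le10q_j$.

A packet thus spends at most $4q_j$ slots at $e$, which gives the delivery bound. Successive pumps of stage $j$ enter at least $21q_j-2$ slots apart, so the induction hypothesis is maintained.

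\emph{Step 2: a period without long pauses.} Let $u(t)$ be the number of packets sent on the access link before slot $t$, divided by $c_0$. Let $b(t)$ be the number that have arrived but not crossed it, also divided by $c_0$. Put $\mathcal L=1000q_\nu$, and consider any window $[a,a+2\mathcal L]$. Let $t_0$ maximize $b(t)-t/10^6$ on this window.

If $t_0\ge a+\mathcal L$, then $B(t_0)\ge b(t_0)\ge q_\nu/1000$. Otherwise, for $t_0\le t\le t_0+\mathcal L$,
\[
(1-2\cdot10^{-6})(t-t_0)-1\le u(t)-u(t_0)\le t-t_0 .
\]
In this case, shift the clock so that $t_0=\lceil u(t_0)\rceil$. A packet enters two slots after the slot in which it crosses the access link. It follows that (T1) and (T2) hold on $[t_0,t_0+1000q_j]$ with $\theta=q_j/250$, for each $j\le\nu$.

\emph{Step 3: the cascade.} Select the first run of stage $0$ that starts at or after frame $t_0$. For each $j\ge1$, select the first run of stage $j$ that starts after the selected run of stage $j-1$ ends. The selected run of stage $j$ ends by frame
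\[
t_0+496(q_0+\dotsb+q_j)\le t_0+1000q_j .
\]
The detour delays its packets by $q_0$ slots, so $\Phi_{g_0}\ge3q_0$ after the selected run of stage $0$.

Every pump in the selected run of stage $j\ge1$ is clean, by (T2), Step 1 and $16q_j+\theta<21q_j$. Apply \eqref{eq:gain} with $p=q_{j-1}=125\theta$. It turns $\Phi_{g_{j-1}}\ge3q_{j-1}$ into $\Phi_{g_j}\ge3q_j$. By induction, $\Phi_{g_\nu}$ reaches $3q_\nu$. By (T2), at least $3q_\nu-3\theta\ge q_\nu$ packets are then in the network.

In either case of Step 2, the backlog reaches $q_\nu/1000$ in the window. The window was an arbitrary one of length $2000q_\nu$, and the backlog falls by at most $\Gamma$ per slot. Its time average is therefore $\Omega(q_\nu/\Gamma)$.
\end{proof}

\section{Conclusion}
This paper showed that throughput-optimal load balancing in wired networks with unbounded buffers needs neither per-commodity queues nor constant traffic rates. Work-conserving FIFO switches suffice if a slow, centralized control plane can pause FIFO buffers at the edge and set splitting ratios. With one FIFO queue per port, the edge buffers cannot be removed. With work-conserving ports, exponential backlog cannot be avoided in the worst case. Additional queues are thus a means to low backlog rather than a condition for full throughput. The exponents of the upper and lower bounds remain far apart. It is also open how few queues per port allow polynomial backlog, and whether local signals can replace the global pause.

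\begin{thebibliography}{99}
\bibitem{WCMP} J. Zhou \emph{et al.}, ``WCMP: Weighted cost multipathing for improved fairness in data centers,'' in \emph{Proc. EuroSys}, 2014.
\bibitem{TE} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol. 37, no. 12, 1992.
\bibitem{SN} S. Supittayapornpong and M. J. Neely, ``Throughput-optimal load balancing for intra datacenter networks,'' arXiv:1612.01684, 2016.
\bibitem{Bramson} M. Bramson, ``Convergence to equilibria for fluid models of FIFO queueing networks,'' \emph{Queueing Systems}, vol. 22, 1996.
\bibitem{JJS} B. Ji, C. Joo, and N. B. Shroff, ``Throughput-optimal scheduling in multi-hop wireless networks without per-flow information,'' arXiv:1101.4211.
\bibitem{BDW} M. Bramson, B. D'Auria, and N. Walton, ``Proportional switching in FIFO networks,'' arXiv:1412.4390.
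\bibitem{Shadow} E. Athanasopoulou, L. Bui, T. Ji, R. Srikant, and A. Stolyar, ``Backpressure-based packet-by-packet adaptive routing in communication networks,'' arXiv:1005.4984.
\bibitem{Borodin} A. Borodin, J. Kleinberg, P. Raghavan, M. Sudan, and D. P. Williamson, ``Adversarial queuing theory,'' \emph{J. ACM}, vol. 48, no. 1, 2001.
\bibitem{Andrews} M. Andrews, B. Awerbuch, A. Fern\'andez, T. Leighton, Z. Liu, and J. Kleinberg, ``Universal-stability results and performance bounds for greedy contention-resolution protocols,'' \emph{J. ACM}, vol. 48, no. 1, 2001.
\bibitem{BGL} R. Bhattacharjee, A. Goel, and Z. Lotker, ``Instability of FIFO at arbitrarily low rates in the adversarial queueing model,'' \emph{SIAM J. Comput.}, vol. 34, no. 2, 2005.
\bibitem{AFGZ} M. Andrews, A. Fern\'andez, A. Goel, and L. Zhang, ``Source routing and scheduling in packet networks,'' arXiv:cs/0203030.
\bibitem{AKOR} W. Aiello, E. Kushilevitz, R. Ostrovsky, and A. Ros\'en, ``Adaptive packet routing for bursty adversarial traffic,'' \emph{J. Comput. Syst. Sci.}, vol. 60, no. 3, 2000.
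\bibitem{UMW} A. Sinha and E. Modiano, ``Optimal control for generalized network-flow problems,'' arXiv:1611.08641.
\bibitem{Golestani} S. J. Golestani, ``A stop-and-go queueing framework for congestion management,'' in \emph{Proc. ACM SIGCOMM}, 1990.
\bibitem{LeBoudec} J.-Y. Le Boudec, ``A theory of traffic regulators for deterministic networks with application to interleaved regulators,'' \emph{IEEE/ACM Trans. Netw.}, vol. 26, no. 6, 2018.
\bibitem{CLB} A. Charny and J.-Y. Le Boudec, ``Delay bounds in a network with aggregate scheduling,'' in \emph{Proc. QofIS}, 2000.
\bibitem{Drucker} A. Drucker, ``High-confidence predictions under adversarial uncertainty,'' \emph{ACM Trans. Comput. Theory}, vol. 5, no. 3, 2013.
\bibitem{QV} M. Qiao and G. Valiant, ``A theory of selective prediction,'' arXiv:1902.04256.
\bibitem{FKT} U. Feige, T. Koren, and M. Tennenholtz, ``Chasing ghosts: Competing with stateful policies,'' \emph{SIAM J. Comput.}, vol. 46, no. 1, 2017.
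\bibitem{PEFT} D. Xu, M. Chiang, and J. Rexford, ``Link-state routing with hop-by-hop forwarding can achieve optimal traffic engineering,'' \emph{IEEE/ACM Trans. Netw.}, vol. 19, no. 6, 2011.
\bibitem{AZ} M. Andrews and L. Zhang, ``The effects of temporary sessions on network performance,'' \emph{SIAM J. Comput.}, vol. 33, no. 3, 2004.
\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\end{thebibliography}

\end{document}
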